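# On the Minimax Efficiency of Two-Stage Selection Procedures for Independent Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a first stage of fixed size $\nu+1$, the procedures of Dudewicz and Dalal and of Rinott have a cost per population that is polynomial in the number $k$ of populations. We ask how much of this cost is forced on *every* two-stage procedure. The task is to select the $s\le k/2$ best of $k$ Gaussian populations with unknown, unequal variances, with a fixed probability $p$ under an indifference zone. Cost is the worst-case expected sample size per unit of total variance, in the limit of large total variance. For large $k$ we determine the optimal cost for all $s$ and $\nu$, up to factors depending only on $p$. When also $\nu\to\infty$, we determine it to first order. For fixed $\nu$, its order is $\ln k$ at $s=1$, and it saturates at $k^{2/(\nu+2)}$ once $s$ reaches $k^{\nu/(\nu+2)}$. Well beyond this point, the optimal order cannot be attained without pooling the data of unrelated populations. As $k,\nu\to\infty$, unknown variances cost nothing to first order if and only if $\ln s=o(\nu)$.

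## 1. Introduction

Choosing the best few of many noisy alternatives is a basic task in simulation and in screening experiments. Often the experimenter holds a small pilot sample and can order one further batch of observations. The standard tools for this situation are the ranking and selection (R&S) procedures of Dudewicz and Dalal [4] and Rinott [14]. They work in the indifference-zone formulation of Bechhofer [2] and, following Stein [17], sample each population in proportion to its estimated variance. See [6] for a review.

Jacobovic and Zuk [8] studied these procedures for many populations. With $\nu+1$ initial observations each, a population of variance $\sigma_i^2$ receives about $h^2\sigma_i^2/\Delta^2$ observations, where $\Delta$ is the indifference parameter. They showed that $h^2$ has order $k^{2/\nu}$ for fixed $\nu$, and they suggested a first stage of size $2\ln k$. For a known common variance, they also extended a theorem of Robbins and Siegmund [15] to the selection of $s$ populations. There the multiplier is asymptotically $2(\sqrt{\ln s}+\sqrt{\ln k})^2$. This work asks what the corresponding multiplier is when the variances are unknown, the first stage has a given size, and any two-stage procedure is allowed.

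We know of no earlier lower bound for this problem that depends on the first-stage size. The follow-up [7] compares the same two procedures in a quasi-Bayesian model. The recent two-stage procedures of [3] address a different criterion, the sum of sampling and opportunity costs. Minimax results for heterogeneous variances [20] assume known variances and unlimited adaptivity. The results for unknown variances in [9, 11] are fully sequential, and those for few rounds in [1] assume a known noise scale.

Our procedure combines ideas that are individually familiar:

- shrinkage of variance estimates [16, 19] and of two-stage sampling rules [10];
- use of second-stage variances in the final analysis [13];
- weighted Bonferroni bounds [5];
- first-stage screening [12, 18].

The lower bound uses the classical coupling of laws that share a common component.

Section 2 introduces an explicit function $\Lambda(k,s,\nu)$ and evaluates it. Section 3 states the main results. For large $k$ the optimal multiplier has order $\Lambda$, and it is asymptotic to $p\Lambda$ when $k,\nu\to\infty$. One consequence is that the necessary first-stage size is governed by $\ln s$ rather than $\ln k$. Another is a Stein-type effect: for fixed $\nu$ and $s=\lfloor k/2\rfloor$, pooling unrelated variances lowers the exponent from at least $2/\nu$ to $2/(\nu+2)$. Section 4 constructs the procedure, and Section 5 proves the lower bounds.

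## 2. Asymptotics of an Extremal Function

Throughout, $k\ge2$, $1\le s\le k/2$ and $\nu\ge1$ are integers, and $\ln_+=\max\{\ln,0\}$. Let $I(x)=x-1-\ln x$. We use the Chernoff bounds

$$
\mathbb P(\chi_d^2/d\le r)\le e^{-dI(r)/2}\quad(r\le1),\qquad \mathbb P(\chi_d^2/d\ge r)\le e^{-dI(r)/2}\quad(r\ge1). \tag{2.1}
$$

For $0<x\le1$ define

$$
G(x)=e^{-\nu I(x)/2}=(xe^{1-x})^{\nu/2},\qquad a(x)=(s\wedge kx)G(x),\qquad b(x)=kxG(x).
$$

These functions are continuous and strictly increasing. Put $a(x)=s$ and $b(x)=k$ for $x>1$. Let $x_0\in(0,1]$ solve $a(x_0)=1$, and define

$$
\Lambda=\Lambda(k,s,\nu):=\max_{x\ge x_0}\ \frac2x\Big(\sqrt{\ln a(x)}+\sqrt{\ln b(x)}\Big)^2. \tag{2.2}
$$

The maximum is attained in $[x_0,1]$. The value at $x=1$ is the known-variance multiplier $\Lambda_\infty:=2(\sqrt{\ln s}+\sqrt{\ln k})^2$, and

$$
\Lambda_\infty\le\Lambda\le\Lambda_\infty/x_0. \tag{2.3}
$$

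To interpret (2.2), note that at most $kx$ variances exceed $1/x$ times the average variance. Each is underestimated by the factor $x$ with probability at most $G(x)$. Thus $b(x)$ bounds the expected number of these misleading populations, and $a(x)$ bounds their expected number among the best $s$.

**Theorem 2.1.**

1. *Up to absolute constant factors,*
$$
\Lambda\asymp\min\{s^{2/\nu},\,k^{2/(\nu+2)}\}\Big[(\nu\wedge\ln k)+\ln_+\frac{k}{s^{1+2/\nu}}\Big].
$$
2. *If $k\ge3$ and $s\ge k(e/k)^{2/(\nu+2)}$, then $\Lambda=4(\nu+2)(k/e)^{2/(\nu+2)}-4\nu$.*
3. *Along any sequence of triples $(k,s,\nu)$, $\Lambda=O(\ln k)$ if and only if $\ln s=O(\nu)$. If $\nu\to\infty$, then $\Lambda\sim\Lambda_\infty$ if and only if $\ln s=o(\nu)$.*

### 2.1 Proofs

Put $\ell:=\ln b(x_0)+(\nu\wedge\ln k)$. Since $b(x_0)=b(x_0)/a(x_0)=\max\{1,kx_0/s\}$, we have

$$
\ln2\le\nu\wedge\ln k\le\ell\le\min\{2\ln k,\ \nu+\ln(k/s)\}. \tag{2.4}
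$$

**Lemma 1.**

1. *For $\rho,x\in(0,1]$, $G(\rho x)\le G(\rho)G(x)$. Hence $a(\rho x)\le G(\rho)a(x)$ and $b(\rho x)\le G(\rho)b(x)$.*
2. *For $x\ge x_0$, $\ln b(x)\le\ell\big(1+\tfrac32\ln(x/x_0)\big)$.*
3. *$\ell/5\le x_0\Lambda\le9\ell$.*

*Proof.* Part 1 follows from $I(\rho x)-I(\rho)-I(x)=(1-\rho)(1-x)\ge0$.

For part 2, use $b(x)\le b(x_0)(x/x_0)^{1+\nu/2}$ if $\nu\le\ln k$, and $b(x)\le k$ otherwise.

The upper bound in part 3 follows from $a\le b$, part 2, and $8(1+\frac32\ln z)/z\le9$ for $z\ge1$. For the lower bound, if $x_0\ge1/4$ then $x_0\Lambda\ge\frac12\ln k\ge\ell/4$. If $x_0<1/4$, take $x=2x_0$ in (2.2). Since $G(2x_0)/G(x_0)=(2e^{-x_0})^{\nu/2}\ge e^{\nu/5}$, we get $x_0\Lambda\ge\ln b(x_0)+\nu/5\ge\ell/5$. ∎

*Proof of Theorem 2.1.*

1. We have $x_0=\max\{x',x''\}$, where $sG(x')=1$ and $kx''G(x'')=1$. Because $x^{\nu/2}\le G(x)\le(ex)^{\nu/2}$, these roots are within a factor $e$ of $s^{-2/\nu}$ and $k^{-2/(\nu+2)}$, respectively. Moreover, $\ln b(x_0)=\ln_+(kx'/s)$, since both sides vanish when $x''>x'$. Now apply Lemma 1(3).

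2. The function $\ln b(x)/x=[\ln k+\nu/2+(1+\nu/2)\ln x]/x-\nu/2$ is maximal at $x_1=(e/k)^{2/(\nu+2)}$. Its value there is $(1+\nu/2)/x_1-\nu/2>0$. Since $a\le b$, eight times this value bounds $\Lambda$ from above. The hypothesis gives $a(x_1)=b(x_1)>1$, so the bound is attained.

3. From $1\le sG(x_0)$ we get $I(x_0)\le2(\ln s)/\nu$. With (2.3), this proves both sufficiency statements. Conversely, suppose that $s\to\infty$ and $\nu\le c\ln s$ along a subsequence. For fixed $x<1$ we have $a(x)\ge sxG(x)$ and $b(x)=kxG(x)$. Hence, whenever $cI(x)<2$,
$$
\liminf\ \Lambda/\Lambda_\infty\ge\big(1-cI(x)/2\big)/x
$$
along the subsequence. The right side exceeds $1$ for $x$ near $1$, because $I(1)=I'(1)=0$. If $\nu/\ln s\to0$, it can be made arbitrarily large. ∎

## 3. A Robbins–Siegmund Result for Unknown Variances

### 3.1 Statistical Framework

Population $i\in\{1,\dots,k\}$ yields $N(\theta_i,\sigma_i^2)$ observations, and all observations are independent. The variances are unknown and unrestricted. The ordered means satisfy $\theta_{[k-s+1]}-\theta_{[k-s]}\ge\Delta$ for a known $\Delta>0$. We call the $s$ populations with the largest means *good* and the others *bad*. Correct selection (CS) means selecting exactly the good ones.

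A *two-stage procedure* draws $N_0=\nu+1$ observations from each population. It then draws $n_i\ge0$ more from population $i$, and finally selects $s$ populations. The sizes $n_i$ may depend on all first-stage data, the selection may depend on all data, and both may be randomized. For a given $p\in(0,1)$, the procedure is *valid* if $\mathbb P(CS)\ge p$ for all admissible parameters.

Put $M=\sum_in_i$ and $V=\sum_i\sigma_i^2/\Delta^2$. The *multiplier* of a procedure is

$$
\kappa:=\lim_{v\to\infty}\ \sup\{\mathbb EM/V:\ (\theta,\sigma)\text{ admissible},\ V\ge v\}.
$$

For the procedures of [4, 14], $\kappa=h^2$, which is the measure of efficiency used in [8]. Let $\kappa^*=\kappa^*(k,s,\nu,p)$ be the infimum of $\kappa$ over all valid two-stage procedures.

### 3.2 Asymptotic Sample-Size

**Theorem 3.1.** *The following bounds hold at all admissible parameters.*

1. *For every $p\in(0,1)$ there is $C_p$ such that, for all $k,s,\nu$, some valid two-stage procedure has*
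$$
\mathbb EM\le C_p(k\nu+\Lambda V).
$$
2. *For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $k\wedge\nu\ge C_\eta$, some two-stage procedure has $\mathbb P(CS)\ge1-\eta$ and*
$$
\mathbb EM\le(1+\eta)\Lambda V+C_\eta k\ln k.
$$
*If also $\nu\ge C_\eta\ln s$, the last term can be replaced by $C_\eta s\ln k$.*

**Theorem 3.2.** *Fix $p\in(0,1)$.*

1. *There are positive $c_p,C_p,k_p$ such that $c_p\Lambda\le\kappa^*\le C_p\Lambda$ for all $k\ge k_p$ and all $s,\nu$.*
2. *As $k\wedge\nu\to\infty$, $\kappa^*\sim p\Lambda$, uniformly in $s$.*

Call a procedure *individual* if each $n_i$ depends only on the first-stage sample of population $i$ and on external randomization. Its selection rule remains arbitrary. The procedures of [4, 14] are individual.

**Theorem 3.3.** *Fix $p\in(0,1)$. There are positive $c_p,k_p$ such that, for all $k\ge k_p$ and all $s,\nu$, every valid individual procedure has $\kappa\ge c_ps^{2/\nu}$.*

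Combining Theorems 2.1 and 3.2 gives two corollaries.

**Corollary 1.** *For fixed $p$ and $\nu$ and large $k$,*

$$
\kappa^*\asymp\begin{cases}s^{2/\nu}\ln\big(2+k/s^{1+2/\nu}\big),&s\le k^{\nu/(\nu+2)},\\[2pt] k^{2/(\nu+2)},&s\ge k^{\nu/(\nu+2)}.\end{cases}
$$

**Corollary 2.** *Fix $p$ and let $k\to\infty$. Then $\kappa^*=O(\ln k)$ if and only if $\ln s=O(\nu)$. If also $\nu\to\infty$, then $\kappa^*\sim p\Lambda_\infty$ if and only if $\ln s=o(\nu)$.*

**Remark 1.** For $s=1$ we have $\Lambda=2\ln k$ for every $\nu$. Two initial observations per population therefore suffice for an expected total of $O(k+V\ln k)$, whereas the classical procedures then have $h^2\asymp k^2$. For large $k$ and $N_0$, with no relation between them, Theorem 3.1(2) gives an expected total of at most $kN_0+2(1+\eta)V\ln k+C_\eta\ln k$.

**Remark 2.** By Theorem 3.3, individual procedures miss the optimal order when $\nu$ is fixed and $s/k^{\nu/(\nu+2)}\to\infty$. For example, take $N_0=3$ and $s=\lfloor k/2\rfloor$. Individual procedures need $\kappa$ of order at least $k$, while $\kappa^*\asymp\sqrt k$. No relation among the variances is assumed.

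**Remark 3.** If the expected total size of a valid procedure is always at most $A+BV$, then $A\ge kN_0$ and $B\ge\kappa^*$. So, for large $k$, both terms of Theorem 3.1(1) have the optimal order.

**Remark 4.** The factor $p$ in Theorem 3.2(2) arises because a procedure may skip the second stage with probability close to $1-p$. The same factor appears with known variances, where the optimal multiplier is asymptotic to $p\Lambda_\infty$. The upper bound follows by sampling in proportion to the variances and applying [8, Theorem 3.1]. The lower bound is Case 1 in Section 5.2.

In the proofs we rescale so that $\Delta=1$.

## 4. A Two-Stage Procedure

### 4.1 Description

For $x\ge x_0$ put

$$
\alpha(x)=\sqrt{\frac{2\ln a(x)}{\Lambda x}},\qquad\beta(x)=\sqrt{\frac{2\ln b(x)}{\Lambda x}}.
$$

By (2.2), $\alpha+\beta\le1$.

> **Algorithm 1.**
>
> **Input:** $\epsilon\in(0,\frac14]$ and $\gamma=1+\epsilon$; $\rho\in(0,1)$ with $G(\rho)\le\epsilon$; $D\ge\gamma^3/(1-2\epsilon)^2$; an integer $m\ge1$.
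>
> **Stage One:** Draw $N_0$ observations from each population. Compute their means $\bar X_i$, their unbiased variance estimates $S_i^2$, and $\bar S^2=k^{-1}\sum_iS_i^2$.
>
> **Stage Two:**
> 1. Draw $n_i=m+\lceil\rho^{-1}D\Lambda(S_i^2+\epsilon\bar S^2)\rceil$ new observations from population $i$.
> 2. From the new observations alone, compute the mean $\bar Y_i$ and the unbiased variance estimate $\hat\sigma_i^2$. Put $\hat x_i=\gamma n_i/(D\Lambda\hat\sigma_i^2)$.
> 3. Discard the populations with $\hat x_i<x_0$.
> 4. Among the rest, select the $s$ largest scores $\bar Y_i-(1-2\epsilon)\beta(\hat x_i)$. If fewer than $s$ remain, select arbitrarily.

The expected second-stage size satisfies

$$
\mathbb EM\le k(m+1)+\rho^{-1}\gamma D\Lambda V. \tag{4.1}
$$

### 4.2 Probability of Correct Selection

**Lemma 2.** *There are $A_\epsilon,c_\epsilon>0$, depending only on $\epsilon$, such that for $m\ge A_\epsilon\ell$,*

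$$
1-\mathbb P(CS)\le\frac2\epsilon G(\rho)+\frac3\epsilon e^{-D\epsilon^2\ell/16}+6e^{-c_\epsilon m}. \tag{4.2}
$$

*Proof.* **Step 1: counting imprecise populations.** Put

$$
W_i=S_i^2/\sigma_i^2,\qquad x_i=n_i/(D\Lambda\sigma_i^2),\qquad\bar x_i=x_i\vee x_0,\qquad\mathcal E=\{k\bar S^2\ge\rho V\}.
$$

The ratio $k\bar S^2/V$ is a convex combination of the $W_i$. By convexity, its Laplace transform is at most that of $\chi^2_\nu/\nu$. The Chernoff argument therefore gives $\mathbb P(\mathcal E^c)\le G(\rho)$.

On $\mathcal E$ we have $x_i\ge W_i/\rho+\epsilon V/(k\sigma_i^2)$. Thus $x_i\le x\le1$ forces both $W_i\le\rho x$ and $\sigma_i^2\ge\epsilon V/(kx)$. The latter holds for at most $kx/\epsilon$ indices. With $\delta=G(\rho)/\epsilon\le1$, (2.1) and Lemma 1(1) give, for $x\le1$,

$$
\mathbb E\big[1_{\mathcal E}\#\{i:x_i\le x\}\big]\le\delta b(x),\qquad\mathbb E\big[1_{\mathcal E}\#\{i\text{ good}:x_i\le x\}\big]\le\delta a(x). \tag{4.3}
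$$

Let $\mathcal E'$ be the event that $\mathcal E$ holds and every good $i$ has $x_i>x_0$. Then $\mathbb P(\mathcal E'^c)\le G(\rho)+\delta\le2G(\rho)/\epsilon$.

Next, $\mathbb E[1_{\mathcal E}\#\{i:b(\bar x_i)\le t\}]\le t$ for every $t\ge1$. This is trivial for $t<b(x_0)$ and for $t\ge k$, and otherwise follows from (4.3). The same holds for $a$ and the good populations. Integrating against $rt^{-r-1}\,dt$ on $[1,\infty)$ gives, for $r>1$,

$$
\mathbb E\Big[1_{\mathcal E}\sum_ib(\bar x_i)^{-r}\Big]\le\frac r{r-1},\qquad\mathbb E\Big[1_{\mathcal E}\sum_{i\text{ good}}a(\bar x_i)^{-r}\Big]\le\frac r{r-1}. \tag{4.4}
$$

**Step 2: a sufficient condition.** Let $d_i=\bar Y_i-\theta_i$ and $R_i=\hat\sigma_i^2/\sigma_i^2$, so that $\hat x_i=\gamma x_i/R_i$. Given the first stage, $d_i\sim N(0,1/(D\Lambda x_i))$ is independent of $R_i\sim\chi^2_{n_i-1}/(n_i-1)$, and $n_i-1\ge m$. Define errors as follows.

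- A bad population *errs* if it is retained and $d_i\ge\epsilon+(1-2\epsilon)\beta(\hat x_i)$.
- A good population *errs* if it is discarded, or if it is retained and $-d_i\ge\epsilon+(1-2\epsilon)\alpha(\hat x_i)$.

Suppose that no population errs. Retained bad populations then score below $\theta_{[k-s]}+\epsilon$. Since $\alpha+\beta\le1$, good populations score above $\theta_{[k-s]}+1-\epsilon-(1-2\epsilon)=\theta_{[k-s]}+\epsilon$. So the selection is correct.

In the remaining steps we condition on a first stage in $\mathcal E'$.

**Step 3: errors with $R_i\in[1/\gamma,\gamma]$.** Here $x_i\le\hat x_i\le\gamma^2x_i$, so a good population is retained. Every retained population has $\hat x_i\ge\bar x_i$ and $x_i\ge x_0/\gamma^2$. Given $R_i$, the Gaussian tail bound shows that a retained bad population errs with probability at most

$$
\exp\Big\{-\frac{D\Lambda x_i}2\big[\epsilon^2+(1-2\epsilon)^2\beta(\hat x_i)^2\big]\Big\}\le e^{-D\epsilon^2\ell/16}\,b(\bar x_i)^{-\gamma}.
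$$

We used $\Lambda x_0\ge\ell/5$, $10\gamma^2\le16$ and $D(1-2\epsilon)^2x_i/\hat x_i\ge\gamma$. The same bound holds for good populations, with $a$ in place of $b$. By (4.4) with $r=\gamma$, these errors contribute at most the second term of (4.2).

**Step 4: errors with $R_i\notin[1/\gamma,\gamma]$.** Put $c=\frac12\min\{I(\gamma),I(1/\gamma)\}$ and $z_i=\bar x_i/x_0$. An error other than discarding a good population requires a deviation of $d_i$ by at least $\epsilon$ in a specified direction. By independence and (2.1), its probability is at most

$$
2e^{-cm}e^{-D\Lambda x_i\epsilon^2/2}\le2e^{-cm}e^{-\epsilon^2\ell(z_i-1)/10}.
$$

A good population is discarded only if $R_i>\gamma z_i$. By convexity, $I(\gamma z)\ge zI(\gamma)$ for $z\ge1$, so this has probability at most $e^{-cmz_i}$. When $cm\ge\ell$, the two probabilities sum to at most $3e^{-cm}e^{-\epsilon^2\ell(z_i-1)/10}$.

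Lemma 1(2) gives $2\ln b(\bar x_i)\le C\ell+\epsilon^2\ell(z_i-1)/10$, with $C\ge1$ depending only on $\epsilon$. For $m\ge2C\ell/c$, the error probability is therefore at most $3e^{-cm/2}b(\bar x_i)^{-2}$. By (4.4) with $r=2$, these errors contribute at most $6e^{-cm/2}$. ∎

### 4.3 Screening

The term $k(m+1)$ in (4.1) can be reduced. Fix $\xi>0$ and put $w=\lceil k\bar S^2/\xi\rceil$. Let $\mathcal K$ consist of the populations with $S_i^2\ge\xi x_0$, together with those having the $s+w$ largest first-stage means (all populations, if $s+w\ge k$). The *screened procedure* discards the populations outside $\mathcal K$ and runs Stage Two on the rest.

**Lemma 3.** *Let $m\ge A_\epsilon\ell$ and $m+1\le A\ell$. The screened procedure satisfies*

$$
\mathbb EM\le2As\ell+\big(\rho^{-1}\gamma D+10A/\xi\big)\Lambda V. \tag{4.5}
$$

*Its failure probability is at most the right side of (4.2) plus*

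$$
\frac{4\xi}{\rho N_0}+\sum_{i\text{ good}}\pi_i,\qquad\pi_i:=\mathbb P\big(S_i^2<\xi x_0,\ \bar X_i-\theta_i\le-\tfrac12\big). \tag{4.6}
$$

*Proof.* Markov's inequality gives $\mathbb E|\mathcal K|\le s+1+2V/(\xi x_0)$. Together with $\ell/x_0\le5\Lambda$, this proves (4.5).

Run the screened and unscreened procedures on the same observations. If no population errs and $\mathcal K$ contains every good population, the screened selection is correct.

Suppose a good $i\notin\mathcal K$ has $\bar X_i-\theta_i>-\frac12$. Then at least $w$ bad populations have $\bar X_j-\theta_j>\frac12$. By Chebyshev's inequality, the expected number of such populations is at most $4V/N_0$. On $\mathcal E$ we have $w\ge\rho V/\xi$, so this event contributes at most $4\xi/(\rho N_0)$. Any other loss of a good population is covered by the $\pi_i$. ∎

### 4.4 Asymptotic Efficiency

*Proof of Theorem 3.1.*

**Part 1.** Take $\epsilon=1/4$. Recall that $\ell\ge\ln2$, and that $G(\rho)\le(e\rho)^{1/2}$ for $\rho\le1/e$. We can therefore choose $\rho$, $D$ and $A$, depending only on $p$, and an integer $m$ with $m+1\le A\ell$, such that (4.2) applies and is at most $(1-p)/2$.

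If $s>kx_0$, then $b(x_0)=1$ and $\ell\le\nu$, so (4.1) finishes the proof.

Otherwise $G(x_0)=1/s$, and we screen. Write $v=\sigma_i^{-2}$. By independence of $\bar X_i$ and $S_i^2$,

$$
\pi_i\le(e\xi x_0v)^{\nu/2}e^{-\nu v/8}\le(4\xi x_0)^{\nu/2}\le(4\xi)^{\nu/2}/s.
$$

Here we used $eve^{-v/4}\le4$ and $x_0^{\nu/2}\le G(x_0)$. A small $\xi$, depending only on $p$, makes (4.6) at most $(1-p)/2$. By (2.4), $s\ell\le s\nu+s\ln(k/s)\le k\nu$, so (4.5) gives the claim.

**Part 2.** Take $\rho=1-\epsilon$ and $D=\gamma^3/(1-2\epsilon)^2$, with $\epsilon$ so small that $\gamma D/\rho\le1+\eta/2$. Let $m=\lceil A_\epsilon\ell\rceil$, so that $m+1\le A\ell$ for $A=A_\epsilon+3$. As $k\wedge\nu\to\infty$, we have $G(\rho)\to0$ and $\ell\to\infty$. Hence (4.2) tends to zero uniformly. The first assertion follows from (4.1) and $\ell\le2\ln k$.

For the second assertion, screen with $\xi=20A/\eta$. Then (4.5) gives the required bound on $\mathbb EM$. If $\sigma_i^2\le2\xi$, then $\pi_i\le e^{-\nu/(16\xi)}$. Otherwise $\pi_i\le G(1/2)$. Thus (4.6) is at most $4\xi/(\rho N_0)+se^{-c\nu}$, where $c>0$ depends only on $\eta$. This is at most $\eta/2$ if $\nu\ge C_\eta\max\{1,\ln s\}$ and $C_\eta$ is large. ∎

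## 5. Lower Bounds

### 5.1 Masked Populations

We use priors built from four types of population, with a scale $\sigma$ that will tend to infinity while $k,s,\nu$ stay fixed. Here $x\in(0,1]$, and each decoy has its own independent $\zeta\sim N(0,1)$.

| Type | Mean | Variance |
|---|---|---|
| noisy good | $1$ | $\sigma^2$ |
| noisy bad | $0$ | $\sigma^2$ |
| easy good | $1$ | $1$ |
| decoy (bad) | $-\sigma\sqrt{(1-x)/N_0}\,\lvert\zeta\rvert$ | $x\sigma^2$ |

A prior fixes the number of populations of each type, with $s$ good ones in total, and assigns the types by a uniformly random permutation. It is supported on admissible parameters, and $V$ is constant on its support. Hence a procedure with finite multiplier $\kappa$ has $\mathbb EM\le(\kappa+o(1))V$ as $\sigma\to\infty$.

Let $F_1,F_0,F_d$ be the laws of the first-stage sample of a noisy good, noisy bad and decoy population. Fix $\epsilon\in(0,1/20)$, and put

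$$
K=\sqrt{2/\epsilon},\qquad q(x)=\tfrac18G(x)e^{-K\sqrt\nu}.
$$

**Lemma 4.** *For all large $\sigma$ there is a probability law $Q$ with $F_d\ge(1-\epsilon)Q$ and $F_0,F_1\ge q(x)Q$.*

*Proof.* By sufficiency, it is enough to compare the laws of the independent statistics $T=\sqrt{N_0}\,\bar X/\sigma$ and $W=S^2/\sigma^2$. Let $\varphi$ be the standard normal density.

Under $F_0$, $T$ has density $\varphi$. Under $F_1$, it has density $\varphi(\cdot-\tau)$ with $\tau=\sqrt{N_0}/\sigma$. Under $F_d$, $T=-\sqrt{1-x}\,|\zeta|+\sqrt x\,\zeta'$ with $\zeta'$ an independent standard normal. This has density at most $2\varphi$, because the law of $-|\zeta|$ is at most twice that of $\zeta$.

The ratio of the noisy density of $W$ to the decoy density, at the point $y$, is

$$
x^{\nu/2}e^{\nu y(1-x)/(2x)}=G(x)\exp\{\tfrac\nu2(1-x)(y/x-1)\}.
$$

Let $B=\{T\ge-K,\ W/x\ge1-2K/\sqrt\nu\}$. By Chebyshev's inequality, $F_d(B^c)\le K^{-2}+\frac12K^{-2}\le\epsilon$. On $B$ the displayed ratio is at least $G(x)e^{-K\sqrt\nu}$. Also $\varphi(T-\tau)\ge\varphi(T)/2$ on $B$ for large $\sigma$. Thus $F_0,F_1\ge2q(x)F_d$ on $B$, and we may take $Q=F_d(\cdot\mid B)$. ∎

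Suppose in general that the first-stage law $F_t$ of each type $t$ satisfies $F_t\ge q_tQ$, for a common probability law $Q$. Using independent coins, *mask* a population of type $t$ and first-stage sample $X$ with probability $q_t\,(dQ/dF_t)(X)$. Given the types, populations are masked independently with probabilities $q_t$, and masked samples have law $Q$.

Let $U$ be the masked set. Let $J_1$ and $J_0$ count its noisy good and noisy bad members.

**Lemma 5.** *There is $L_\epsilon\ge8/\epsilon$ with the following property. Let $j_1\ge1$, $j_0\ge L_\epsilon$ and $u>0$ satisfy*

$$
\mathbb P(J_1\ge j_1,\ J_0\ge j_0,\ |U|\ge u)\ge1-\epsilon.
$$

*Put $n^*=2(1-\epsilon)\sigma^2(\sqrt{\ln j_1}+\sqrt{\ln j_0})^2$. Then, for $\sigma\ge1$, every valid procedure satisfies*

$$
p-5\epsilon\le\frac{\mathbb E\sum_{i\in U}n_i}{(1-\epsilon)\,u\,n^*}.
$$

*Proof.* Condition on the first-stage data, the procedure's randomization, the set $U$, and the types outside $U$. Call this information $\mathcal F$. It determines $J_0$, $J_1$ and all the $n_i$.

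The members of $U$ contribute the factor $\prod_{i\in U}q_{t_i}Q(dX_i)$ to the joint law, where $t_i$ is the type of population $i$. This factor is unchanged when their types are permuted. Hence, given $\mathcal F$, the types within $U$ are arranged uniformly.

Work on the event in the hypothesis. Let $U'=\{i\in U:n_i\le n^*\}$ and $f=1-|U'|/|U|$. We claim that

$$
\mathbb P(CS\mid\mathcal F)\le f/(1-\epsilon)+4\epsilon. \tag{5.1}
$$

We may assume $f\le1-\epsilon$. Let $J_1',J_0'$ count the noisy good and noisy bad members of $U'$. For $r=0,1$, the count $J_r'$ is hypergeometric, with mean at least $\epsilon J_r$ and variance at most its mean. If $J_r\ge4/\epsilon^2$, Chebyshev's inequality gives $J_r'\ge\epsilon J_r/2$ except with probability $\epsilon$. This applies to $J_0$ when $L_\epsilon$ is large. If $J_1<4/\epsilon^2$, we use instead $\mathbb P(J_1'=0\mid\mathcal F)\le f$. Thus, except with probability $f+2\epsilon$,

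$$
J_r'\ge\max\{1,\epsilon^2j_r/4\},\qquad r=0,1. \tag{5.2}
$$

Now reveal the types of all populations except the noisy members of $U'$. Enlarge each of their second-stage samples to size $n=\lfloor n^*\rfloor$. This can only increase the best attainable probability of success.

It remains to identify a uniformly random subset of size $J_1'$ among $J_0'+J_1'$ populations, from $n$ observations each. The other data carry no information about this subset. The Bayes rule selects the largest sample means. It succeeds with probability

$$
\mathbb P\big(Z_{J_1'}+Z'_{J_0'}<\sqrt n/\sigma\big),
$$

where $Z_j$ and $Z'_j$ denote independent maxima of $j$ standard normal variables.

Since $Z_j-\sqrt{2\ln j}\to0$ in probability, there is $K_\epsilon$ with $\mathbb P(Z_j<\sqrt{2\ln j}-K_\epsilon)\le\epsilon$ for all $j\ge1$. Under (5.2), the sum of the two maxima is therefore at least $\sqrt{2\ln j_1}+\sqrt{2\ln j_0}-K'_\epsilon$, except with probability $2\epsilon$. Here $K'_\epsilon$ depends only on $\epsilon$. On the other hand,

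$$
\sqrt n/\sigma\le(1-\epsilon/2)\big(\sqrt{2\ln j_1}+\sqrt{2\ln j_0}\big).
$$

Choose $L_\epsilon$ with $(\epsilon/2)\sqrt{2\ln L_\epsilon}\ge K'_\epsilon$. The success probability is then at most $2\epsilon$, which proves (5.1).

Finally, use $f\le\sum_{i\in U}n_i/(un^*)$ and take expectations. The complement of the event in the hypothesis adds at most $\epsilon$. ∎

### 5.2 Arbitrary Procedures

*Proof of Theorem 3.2.* The upper bound in part 1 is Theorem 3.1(1). For the upper bound in part 2, take $\eta<1-p$. Run the procedure of Theorem 3.1(2) with probability $p/(1-\eta)$, and otherwise stop after the first stage. This is valid and has $\kappa\le p\Lambda(1+\eta)/(1-\eta)$.

For the lower bounds, let $\epsilon\le p/40$. Suppose that $\rho\in(0,1)$ satisfies

$$
L:=\frac{\epsilon\,e^{-K\sqrt\nu}}{16\,G(\rho)}\ge L_\epsilon. \tag{5.3}
$$

We show that, for $k$ larger than a constant depending only on $\epsilon$, every valid procedure has

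$$
\kappa\ge(1-20\epsilon)(p-5\epsilon)\rho\Lambda. \tag{5.4}
$$

This suffices. Indeed, $G(\rho)e^{K\sqrt\nu}\le(e^{1+2K}\rho)^{\nu/2}$. So (5.3) holds for all $\nu$ with a small $\rho$ depending only on $\epsilon$, which gives part 1. It also holds with $\rho=1-\epsilon$ for large $\nu$, which gives part 2 on letting $\epsilon\downarrow0$.

Assume $\kappa<\infty$, and let $x^*\in[x_0,1]$ attain the maximum in (2.2).

**Case 1: $x^*>\rho$.** Let all populations be noisy, so that $V=k\sigma^2$. The total variation distance between $F_0$ and $F_1$ tends to zero as $\sigma\to\infty$. Taking $Q$ proportional to $F_0\wedge F_1$, we can mask all populations with probability at least $1-\epsilon$.

Apply Lemma 5 with $j_1=s$, $j_0=k-s$ and $u=k$. For large $k$,

$$
n^*\ge(1-\epsilon)^2\sigma^2\Lambda_\infty\ge(1-\epsilon)^2\sigma^2x^*\Lambda\ge(1-\epsilon)^2\sigma^2\rho\Lambda.
$$

Letting $\sigma\to\infty$ gives $\kappa\ge(1-\epsilon)^3(p-5\epsilon)\rho\Lambda$, which implies (5.4).

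**Case 2: $x^*\le\rho$.** Put $x=x^*/\rho$. By Lemma 1(1) and (5.3), $kx\ge b(x)\ge1/G(\rho)\ge1/\epsilon$. Use the prior with

- $k_0=\lceil\epsilon kx\rceil\le2\epsilon kx$ noisy bad populations;
- $k_1=s\wedge k_0$ noisy good populations;
- $s-k_1$ easy good populations;
- $k_d=k-s-k_0\ge k/4$ decoys.

Since $k_0+k_1\le4\epsilon kx\le16\epsilon k_dx$, we have $V\le(1+16\epsilon)k_dx\sigma^2+s$.

By Lemma 4, we may mask decoys with probability $1-\epsilon$ and noisy populations with probability $q(x)$. Easy populations are never masked. The counts $J_1$ and $J_0$ are binomial. By Lemma 1(1),

$$
\mathbb EJ_1\ge\epsilon(s\wedge kx)q(x)\ge2La(x^*),\qquad\mathbb EJ_0\ge\epsilon kx\,q(x)\ge2Lb(x^*).
$$

By Chebyshev's inequality, $J_1\ge La(x^*)$ and $J_0\ge Lb(x^*)$ except with probability $4/L\le\epsilon/2$. For large $k$, at least $(1-2\epsilon)k_d$ decoys are masked, except with probability $\epsilon/2$.

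Apply Lemma 5 with $j_1=La(x^*)$, $j_0=Lb(x^*)$ and $u=(1-2\epsilon)k_d$. Here

$$
n^*\ge(1-\epsilon)\sigma^2x^*\Lambda=(1-\epsilon)\sigma^2x\rho\Lambda.
$$

Letting $\sigma\to\infty$ gives

$$
p-5\epsilon\le\frac{(1+16\epsilon)\,\kappa}{(1-\epsilon)^2(1-2\epsilon)\,\rho\Lambda},
$$

which implies (5.4). ∎

### 5.3 Individual Procedures

*Proof of Theorem 3.3.* Take $\epsilon=p/40$ and $L=L_\epsilon$, and put $C=(16L)^2e^{2K}$. Assume $\kappa<\infty$.

If $sq(1)\le2L$, then $s^{2/\nu}\le C$ and the claim follows from Theorem 3.2(1). Otherwise choose $x<1$ with $sq(x)=2L$. Then $x\le G(x)^{2/\nu}\le Cs^{-2/\nu}$.

Consider first the prior with $s$ easy good populations and $k-s$ decoys. Because $n_i$ depends only on the sample of population $i$,

$$
\frac{k-s}k\sum_i\mathbb E_{F_d}n_i\le\mathbb EM\le(\kappa+o(1))(k-s)x\sigma^2.
$$

With $Q$ from Lemma 4, it follows that $\sum_i\mathbb E_Qn_i\le2(\kappa+o(1))kx\sigma^2$.

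Now let all populations be noisy, and mask each with probability $q=q(x)$. Then $\mathbb E\sum_{i\in U}n_i=q\sum_i\mathbb E_Qn_i$. Except with probability $4/L\le\epsilon$, both $J_1$ and $J_0$ are at least half their means. On that event $J_1,J_0\ge L$ and $|U|\ge kq/2$.

Apply Lemma 5 with $j_1=j_0=L$ and $u=kq/2$, noting that $n^*\ge\sigma^2$. Letting $\sigma\to\infty$ gives $p-5\epsilon\le5\kappa x\le5C\kappa s^{-2/\nu}$. ∎

## 6. Discussion

The growth $k^{2/\nu}$ found in [8] belongs to the classical procedures rather than to the selection problem. A bad population whose variance was underestimated can be recognized from its second-stage variance and then penalized or discarded. A good one must be sampled enough to be selected, and this is why $s$ determines the necessary first-stage size. Pooling limits the remaining cost, because many large variances cannot all be hidden from their average.

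Our lower bounds are worst-case statements. They use large variances and, in Case 2, unequal variances and dispersed means. They do not determine the optimal cost at a particular configuration, and the constants of Algorithm 1 have not been tuned for practice. Three questions remain open:

1. For fixed $\nu$ we obtain only the order of $\kappa^*$. What is its leading constant, even for $s=1$?
2. Can the additive term in Theorem 3.1(2) be reduced to $O(k\nu)$ for all $s$ and $\nu$, without losing the sharp multiplier?
3. What replaces $\Lambda$ when only a fraction $1-\delta$ of the good populations must be selected?
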